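# The Complexity of Joint Travel and Quarantine Optimization in Network Epidemic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talaei et al. control a networked epidemic either by changing travel rates within an $\ell_1$ budget or by buying quarantine of asymptomatic and symptomatic cases. We ask whether the two controls can be optimized together, minimizing their quarantine cost subject to the travel budget and a prescribed decay rate. The answer is decided by one explicit inequality in the disease rates and the decay rate. If it holds, then for every network and all quarantine prices the joint problem is convex after a change of variables, and it can be solved in polynomial time to any tolerance in cost and budget. If it fails, then for some fixed ratio of the two prices the problem has no polynomial-time approximation scheme unless P = NP. In every case, one convex program gives a policy within a factor $27/25$ of the optimal cost, up to the same tolerance. When overlapping regional travel budgets are allowed, this factor is best possible unless P = NP. For the COVID-19 rates of Talaei et al., the inequality holds when infections must halve every 15 days and fails when they must halve every 14.

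## I. Introduction

A health authority can slow an outbreak by restricting movement or by isolating infected people, and the best use of either measure depends on the other. Talaei, Rikos, Olshevsky, White, and Paschalidis [1] study both measures in a network model whose infection flow matrix comes from [2]. They optimize travel rates locally by projected gradient descent. For fixed travel, they reduce the choice of quarantine rates to matrix balancing under an additional assumption. The two problems are never combined, and alternating between exact solvers for them can miss the joint optimum by a factor of the order of the network size (Remark 1).

Existing tractability results do not cover the combined problem. The dominant eigenvalue is convex in diagonal controls such as quarantine rates [3]. Geometric programming handles infection and recovery rates together when they enter as posynomials [4]–[6], but here the travel rates also appear in denominators. The convex formulations of [7] and [8] control traffic on each link or lockdown at each destination, and their flow matrix is linear in the control. The sequel [9] to [1] adapts quarantine over time with travel fixed, and [10] combines several measures by numerical optimization. The classical hardness results concern discrete decisions such as link removal [11]. In our problem all decisions are continuous, and the feasible set is convex in each of the two controls separately.

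**Main Contributions.** We determine when the joint problem is tractable.

- *An exact threshold.* We give an explicit test on the disease rates, the decay rate, and a node's price ratio. If every node passes, the problem is solvable to any tolerance in polynomial time (Theorem 1). For every rational parameter choice that fails, it has no approximation scheme unless P = NP, even with the single budget of [1] (Theorem 2). Corollary 1 gives the resulting price-free inequality.
- *A universal guarantee.* Up to that tolerance, a convex relaxation yields a policy costing at most $\gamma$ times the optimum. The factor $\gamma\le 27/25$ does not depend on the network (Theorem 1).
- *Optimality of the guarantee.* With overlapping regional budgets, no smaller factor than $\gamma$ is achievable unless P = NP, for every fixed rational choice of rates and price ratio (Theorem 3). The value $27/25$ occurs for an SEIR model.

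Several ingredients are borrowed. Eliminating the infection stages and symmetrizing the flow matrix follows [8]. Relaxation by convex envelopes goes back to [12], and forcing discrete choices with concave costs goes back to [13]. Our reductions start from hardness theorems of Petrank [14] and of Guruswami and Lee [15].

**Paper Organization.** Sec. II recalls the model and the results we use, and Sec. III states the problem. Sec. IV gives the algorithm and Sec. V the lower bounds. Sec. VI evaluates the threshold for COVID-19 parameters. Longer proofs are in the appendices.

## II. Notation and Preliminaries

We write $\lambda_{\max}$ for the largest real part of an eigenvalue, $\rho$ for the spectral radius, and $\succeq$ for the semidefinite order. The norm $\|\cdot\|_1$ is entrywise, and $[x]_+=\max\{x,0\}$. The greatest convex minorant of a function $c$ is $\check c$.

### A. The Network Model with Quarantine

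Node $i\in\{1,\dots,n\}$ has population $N_i>0$ and initial susceptible fraction $s_i\in(0,1]$. Its residents travel to location $l$ at rate $\tau_{il}\ge0$. The infection flow matrix $A(\tau)$ has entries

$$
a_{ij}=\sum_{l}\frac{\tau_{il}\tau_{jl}N_j}{\pi_l},\qquad \pi_l=\sum_kN_k\tau_{kl},
$$

where a location with $\pi_l=0$ contributes zero.

Asymptomatic and symptomatic cases transmit at rates $\beta^a\ge0$ and $\beta^s>0$, and recover at rates $r^a,r^s\ge0$. Symptoms develop at rate $\epsilon>0$. At node $i$ the two classes are quarantined at rates $q_i^a,q_i^s\in[0,1)$. With $S=\operatorname{diag}(s)$, the infected compartments are governed by

$$
M(\tau,q)=\begin{pmatrix}\beta^aSA(\tau)-(\epsilon+r^a)I-\operatorname{diag}(q^a)&\beta^sSA(\tau)\\ \epsilon I&-r^sI-\operatorname{diag}(q^s)\end{pmatrix}.
$$

Susceptible fractions only decrease, so $\lambda_{\max}(M)\le-\alpha$ certifies decay at rate $\alpha$ in the nonlinear model [8].

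**Lemma 1** ([16]). *If $L$ is nonnegative and $\Sigma$ is a nonsingular M-matrix, then $\lambda_{\max}(L-\Sigma)<0$ if and only if $\rho(L\Sigma^{-1})<1$.*

### B. Two Hard Gap Problems

**Lemma 2** ([14]). *There are constants $B$ and $\nu_0>0$ with the following property. Given triples on $3p$ elements, each element lying in at most $B$ triples, it is NP-hard to distinguish between two cases:*

- *some $p$ triples are pairwise disjoint;*
- *every pairwise disjoint family has at most $(1-\nu_0)p$ triples.*

**Lemma 3** ([15]). *Fix integers $J,k\ge2$ and $\nu>0$. Given a $Jk$-uniform hypergraph with positive vertex weights summing to one, it is NP-hard to distinguish between two cases:*

- *some $k$-coloring has at least $J-1$ vertices of each color in every hyperedge;*
- *every vertex set of weight at least $\nu$ contains a hyperedge.*

## III. Problem Formulation

Let $\tau^0\ge0$ be the initial travel rates. Let $\mathcal R_1,\dots,\mathcal R_K$ be sets of routes $(i,l)$ that together contain all routes, and put

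$$
\Omega=\Big\{\tau\ge0:\sum_{(i,l)\in\mathcal R_k}|\tau_{il}-\tau^0_{il}|\le b_k\ \text{ for all }k\Big\}.
$$

The *single budget* of [1] is the case $K=1$. A *regional budget* is one whose set consists of all routes that end in a given set of nodes.

Given prices $z_i^a,z_i^s>0$, we combine problems P1 and P2 of [1] into

$$
\textbf{P3:}\qquad
\begin{aligned}
\min_{\tau,q}\quad&F(q)=\sum_i\Big(\frac{z_i^a}{1-q_i^a}+\frac{z_i^s}{1-q_i^s}\Big)\\
\text{s.t.}\quad&\lambda_{\max}(M(\tau,q))\le-\alpha,\qquad\tau\in\Omega,\qquad\mathbf 0\le q<\mathbf 1 .
\end{aligned}
$$

Its value is denoted by OPT. We assume $0\le\alpha<1+\min\{\epsilon+r^a,r^s\}$, since P3 is infeasible for larger $\alpha$.

Optimal policies can be irrational, so algorithms need a tolerance.

**Definition 1.** An *$R$-approximation algorithm* receives a feasible instance with rational data and a rational $\delta\in(0,1)$. In time polynomial in the input length and $\log(1/\delta)$, it returns $\tau\ge0$ and $\mathbf 0\le q<\mathbf 1$ such that:

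- $\lambda_{\max}(M(\tau,q))\le-\alpha$;
- no budget is exceeded by more than $\delta$;
- $F(q)\le R\cdot\mathrm{OPT}+\delta$.

## IV. Joint Optimization of Travel and Quarantine

### A. Problem Structure

Define

$$
\kappa^a=1+\epsilon+r^a-\alpha,\qquad\kappa^s=1+r^s-\alpha,\qquad\omega=\frac{\beta^a}{\epsilon\beta^s},
$$

$$
U=[\kappa^a-1]_+,\qquad V=(1+\omega\kappa^s)[\kappa^s-1]_+,\qquad\bar h=\frac{\kappa^a\kappa^s}{\epsilon\beta^s(1+\omega\kappa^s)} .
$$

Replace the quarantine rates by

$$
u_i=\frac{\kappa^a}{1-q_i^a}-1,\qquad v_i=(1+\omega\kappa^s)\Big(\frac{\kappa^s}{1-q_i^s}-1\Big).\tag{1}
$$

The cost of node $i$ becomes affine:

$$
P_i(1+u_i)+Q_i(1+\omega\kappa^s+v_i),\qquad P_i=\frac{z_i^a}{\kappa^a},\quad Q_i=\frac{z_i^s}{\kappa^s(1+\omega\kappa^s)}.\tag{2}
$$

The *capacity* of node $i$ is $\eta_i=H(u_i,v_i)$, where

$$
H(u,v)=\frac{u}{1+u}\cdot\frac{v}{1+v}.
$$

As the next lemma shows, it measures how much travel the node can sustain. Let $W(\tau,\eta)$ be the symmetric $2n\times2n$ matrix of the quadratic form

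$$
(x,y)\mapsto\sum_iN_i\Big(\frac{\bar h\eta_i}{s_i}x_i^2+\sum_l\tau_{il}\,(y_l^2-2x_iy_l)\Big).\tag{3}
$$

This matrix is linear in $(\tau,\eta)$, and it is nondecreasing in $\eta$ in the semidefinite order.

**Lemma 4.** *Let $\tau\ge0$ and $\mathbf 0\le q<\mathbf 1$. Then $\lambda_{\max}(M(\tau,q))\le-\alpha$ if and only if $u_i\ge U$ and $v_i\ge V$ for all $i$, and $W(\tau,\eta)\succeq0$.*

*Proof.* Put $d_i^a=\epsilon+r^a+q_i^a-\alpha$ and $d_i^s=r^s+q_i^s-\alpha$. Since $M\ge-\operatorname{diag}(d^a,d^s)-\alpha I$ entrywise, the eigenvalue bound forces $d^a,d^s\ge0$. Given $q\ge\mathbf 0$, these inequalities are equivalent to $u_i\ge U$ and $v_i\ge V$. Assume that they hold.

For $t>0$, write $M+(\alpha-t)I=L-\Sigma$, where $L$ contains the two transmission blocks. The only nonzero diagonal block of the block triangular matrix $L\Sigma^{-1}$ is $SA\operatorname{diag}(1/h_i(t))$, where

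$$
h_i(t)=\frac{(d_i^a+t)(d_i^s+t)}{\beta^a(d_i^s+t)+\epsilon\beta^s}.
$$

Moreover, $A=G\operatorname{diag}(N)$, where $G_{ij}=\sum_l\tau_{il}\tau_{jl}/\pi_l$ is positive semidefinite. By Lemma 1,

$$
\lambda_{\max}(M)<t-\alpha\iff G\prec\operatorname{diag}\big(h_i(t)/(N_is_i)\big).
$$

Each $h_i(t)$ is strictly increasing, and substituting (1) gives $h_i(0)=\bar h\eta_i$. Hence $\lambda_{\max}(M)\le-\alpha$ if and only if $G\preceq\operatorname{diag}(\bar h\eta_i/(N_is_i))$.

Finally, the minimum of (3) over $y$ is the quadratic form of $\operatorname{diag}(\bar h\eta_i/(N_is_i))-G$ evaluated at $(N_ix_i)_i$. ∎

For $\eta\in[0,1)$, let $c_i(\eta)$ be the minimum of (2) subject to $u_i\ge U$, $v_i\ge V$, and $H(u_i,v_i)\ge\eta$. By Lemma 4, P3 is equivalent to

$$
\min\ \sum_ic_i(\eta_i)\quad\text{s.t.}\quad W(\tau,\eta)\succeq0,\quad\tau\in\Omega,\quad\eta\in[0,1)^n.\tag{4}
$$

The feasible set of (4) is convex, so any difficulty comes from the functions $c_i$. Because $H$ is a product, the two kinds of quarantine reinforce each other. This can give increasing returns to spending even though each cost in $F$ is convex.

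**Definition 2.** Let $u^\circ,v^\circ\ge0$ solve

$$
P_iu^\circ(1+u^\circ)=Q_iv^\circ(1+v^\circ)=\max\{P_iU(1+U),\,Q_iV(1+V)\}.
$$

Node $i$ is *regular* if $4u^\circ v^\circ\ge1$.

At $(u^\circ,v^\circ)$, the cheapest way to add capacity starts to involve both quarantine rates. Regularity depends only on the disease rates, on $\alpha$, and on the ratio $z_i^s/z_i^a$.

**Lemma 5.** *The function $c=c_i$ is positive, continuous, and nondecreasing, and it tends to infinity at $1$. If node $i$ is regular, then $c$ is convex. Otherwise, there are $0\le\eta^-<\eta^+<1$ and an affine function $\ell\le c$ of slope $\mu>0$ such that $\ell=c$ exactly at $\eta^-$ and $\eta^+$. In that case $\check c=\ell$ on $[\eta^-,\eta^+]$ and $\check c=c$ elsewhere.*

*Proof.* See Appendix A. ∎

Put $\gamma_i=\max_\eta c_i(\eta)/\check c_i(\eta)$. Thus $\gamma_i=1$ exactly when node $i$ is regular.

**Lemma 6.** *For all parameters, $\gamma_i\le27/25$. Equality holds when $\beta^a=r^a=0$, $\epsilon=r^s=\alpha$, and $z_i^a=z_i^s$.*

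*Proof.* See Appendix B. ∎

### B. Proposed Solution

The algorithm has two steps.

1. Solve the convex program obtained from (4) by replacing each $c_i$ with $\check c_i$.
2. Keep the resulting travel rates, and at each node choose the cheapest quarantine rates that provide the resulting capacity $\eta_i$.

**Theorem 1.** *For any network and any family of budgets, P3 has a $\gamma$-approximation algorithm, where $\gamma=\max_i\gamma_i\le27/25$. If every node is regular, then $\gamma=1$.*

*Proof.* The convex program has value at most OPT. By Lemma 4, the second step turns its solution into a feasible policy, whose cost is

$$
\sum_ic_i(\eta_i)\le\gamma\sum_i\check c_i(\eta_i)\le\gamma\,\mathrm{OPT}.
$$

Appendix C carries this out in finite precision. ∎

**Remark 1.** Alternating between P1 and P2 has no such guarantee, even for regular nodes. Take $N=s=\mathbf 1$, $\tau^0=\bar hI$, and a single budget $\bar h/2$. Let both prices be $1$ at node 1 and $n^{-2}$ elsewhere.

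If all nodes have the same quarantine rates, P1 minimizes $\rho(A)$. Here

$$
\rho(A)\ge\mathbf 1^TA\mathbf 1/n=\|\tau\|_1/n\ge\bar h\big(1-\tfrac1{2n}\big),
$$

with equality throughout only at $\tau=\bar h(1-\frac1{2n})I$. P2 then returns equal rates again, so the alternation stops. Since $c_1(\eta)$ is of order $1/(1-\eta)$, the cost is of order $n$. Spending half of the budget on node 1 and sharing the rest equally costs $O(1)$.

## V. Limits of Efficient Joint Control

In Theorems 2 and 3 we fix rational disease rates, a rational $\alpha$, and a rational ratio $\zeta>0$. We consider instances in which every node has $z_i^s=\zeta z_i^a$. All nodes then share one value $\gamma_i=\gamma$.

### A. A Single Travel Budget

**Theorem 2.** *Suppose that the fixed parameters are not regular. Then there is $R>1$ such that P3 with a single budget has no $R$-approximation algorithm, unless P = NP. This holds even when $s=\mathbf 1$ and every entry of $\tau^0$ is positive.*

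*Proof.* See Appendix D. ∎

The reduction uses the fact that a location's risk is an average over its visitors. Mixing two groups with different prevalence makes each location require a prescribed amount of travel. The nonconvex cost then pushes each origin to make all of its optional trips or none of them.

**Corollary 1.** *Fix rational disease rates and $\alpha$, and consider the inequality*

$$
4\,[\epsilon+r^a-\alpha]_+\,[r^s-\alpha]_+\Big(1+\frac{\beta^a(1+r^s-\alpha)}{\epsilon\beta^s}\Big)\ge1.\tag{5}
$$

*If (5) holds, then for all networks and prices P3 is convex in $(\tau,u,v)$, every local minimum is global, and there is a $1$-approximation algorithm. If (5) fails, the conclusion of Theorem 2 holds for some price ratio.*

*Proof.* Inequality (5) says that $4UV\ge1$. If it holds, every node is regular, because $u^\circ\ge U$ and $v^\circ\ge V$. The Hessian of $H$ has nonpositive diagonal and determinant

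$$
\frac{4uv-1}{(1+u)^4(1+v)^4}.
$$

Thus $H$ is concave on $[U,\infty)\times[V,\infty)$. Lemma 4 then makes the feasible set convex, and the objective (2) is affine.

Now suppose $4UV<1$. If $U=V=0$, no price ratio is regular. Otherwise, choose positive rationals $u^\circ\ge U$ and $v^\circ\ge V$ with $4u^\circ v^\circ<1$ and with equality in at least one of the two bounds. The price ratio determined by $Pu^\circ(1+u^\circ)=Qv^\circ(1+v^\circ)$ is not regular. ∎

### B. Regional Travel Budgets

**Theorem 3.** *For the fixed parameters and any $R$ with $1\le R<\gamma$, P3 with overlapping regional budgets has no $R$-approximation algorithm, unless P = NP. In particular, unless P = NP, the best ratio valid for all parameters and all families of budgets is exactly $27/25$.*

*Proof.* See Appendix E for the first statement. The second follows from it, Theorem 1, and Lemma 6. ∎

The two lower bounds have different sources. In Theorem 2 the nodes are coupled by infection, while in Theorem 3 they are coupled by the overlap of the budgets.

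## VI. Numerical Illustration

We evaluate the tests at the values used for Massachusetts in [1]: $r^a=r^s=0.2$, $\epsilon=0.32$, and $\beta^a/\beta^s=0.6754$. No mobility data are needed. A halving time of $T$ days corresponds to $\alpha=(\ln2)/T$, and a test is passed when its entry is at least $1$.

| Halving time (days) | $\alpha$ | $4UV$ (all prices) | $4u^\circ v^\circ$ (for $z_i^a=z_i^s$) |
|---|---|---|---|
| 30 | 0.0231 | 1.225 | 2.01 |
| 15 | 0.0462 | 1.001 | 1.82 |
| 14 | 0.0495 | 0.971 | 1.79 |
| 5 | 0.1386 | 0.303 | 1.14 |
| 4 | 0.1733 | 0.117 | 0.93 |

At the 30-day target of [1], the joint problem is convex for all networks and prices. For unrestricted prices, the transition lies between 15 and 14 days. For the equal prices used in [1], it lies between 5 and 4 days. Beyond the transition, the policy of Theorem 1 still costs at most 8% more than the optimum.

## VII. Conclusions

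Unless P = NP, inequality (5) determines whether travel and quarantine can be optimized together in polynomial time for all networks and prices. When it fails, a convex relaxation still loses at most a factor $27/25$. With overlapping regional budgets, the relaxation achieves the best possible ratio for every fixed choice of rates and price ratio. For a single budget and non-regular parameters, we have shown only that the approximation threshold lies in $(1,\gamma]$. Its exact value remains open.

## Appendix A: Proof of Lemma 5

We drop the index $i$. Let $\chi$ be the inverse of $u\mapsto u(1+u)$ on $[0,\infty)$. For $m>0$, the function $Pu+Qv-m\log H(u,v)$ is separable and strictly convex. On $u\ge U$, $v\ge V$, it is minimized at

$$
u(m)=\max\{U,\chi(m/P)\},\qquad v(m)=\max\{V,\chi(m/Q)\}.\tag{6}
$$

This pair therefore attains $c(\eta(m))$, where $\eta(m)=H(u(m),v(m))$.

Let $m_0\le m^\circ$ be the smaller and the larger of $PU(1+U)$ and $QV(1+V)$. On $(m_0,\infty)$, the function $\eta(m)$ increases continuously and strictly from $\eta_0=H(U,V)$ to $1$. On $[0,\eta_0]$, the function $c$ is constant. This gives the first assertions.

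Exactly one coordinate in (6) varies on $(m_0,m^\circ)$, and both vary on $(m^\circ,\infty)$. When $u$ varies,

$$
P\,du=m\,\frac{du}{u(1+u)},\qquad\frac{du}{u(1+u)}=\frac{d\log m}{1+2u},
$$

and the same holds for $v$ with $Q$ in place of $P$. Hence $c'(\eta(m))=m/\eta(m)>0$.

On $(m_0,m^\circ)$, the derivative $d\log c'/d\log m$ equals $1-1/(1+2u)$ or $1-1/(1+2v)$, which is positive. On $(m^\circ,\infty)$ it equals

$$
1-\frac1{1+2u}-\frac1{1+2v}=\frac{4uv-1}{(1+2u)(1+2v)},
$$

and $uv$ increases strictly from $u^\circ v^\circ$ to infinity. So $c$ is convex if the node is regular.

Otherwise there are $\eta_0\le\eta_1<\eta_2<1$ such that $c$ is strictly convex on $[\eta_0,\eta_1]$, strictly concave on $[\eta_1,\eta_2]$, and strictly convex on $[\eta_2,1)$. For $\mu>0$, the function $c(\eta)-\mu\eta$ has a unique minimizer $\eta^-$ on $[0,\eta_1]$ and a unique minimizer $\eta^+$ on $[\eta_2,1)$.

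The first minimum value minus the second is continuous in $\mu$, is negative at $\mu=0$, and tends to $+\infty$. Choose $\mu$ where it vanishes. By strict concavity on the middle interval, $\eta^-$ and $\eta^+$ are then the only global minimizers, and they define $\ell$. Replacing $c$ by $\ell$ on $[\eta^-,\eta^+]$ gives a convex minorant of $c$, and no convex minorant exceeds it. ∎

## Appendix B: Proof of Lemma 6

**Without the lower bounds.** For arbitrary $P,Q>0$, let $c_{P,Q}(\eta)$ be the minimum of $P(1+u)+Q(1+v)$ over $u,v\ge0$ with $H(u,v)\ge\eta$.

Put $X=(1-\eta)u-\eta$ and $Y=(1-\eta)v-\eta$. The constraints become $X,Y\ge0$ and $XY\ge\eta$, and the objective becomes $(P+Q+PX+QY)/(1-\eta)$. By the AM–GM inequality,

$$
c_{P,Q}(\eta)=\frac{P+Q+2\sqrt{PQ\eta}}{1-\eta}=\frac{(\sqrt P-\sqrt Q)^2}{1-\eta}+\frac{2\sqrt{PQ}}{1-\sqrt\eta}.\tag{7}
$$

Let $\psi(\eta)=1+4\eta$ for $\eta\le1/4$, and $\psi(\eta)=1/(1-\sqrt\eta)$ for $\eta\ge1/4$. The second piece is convex and has slope $4$ at $1/4$, so $\psi$ is convex. With $t=\sqrt\eta\le1/2$, the identities

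$$
1-(1-t)(1+4t^2)=t(1-2t)^2,\qquad27(1-t)(1+4t^2)-25=(1-6t)^2(2-3t)
$$

show that $\psi(\eta)\le1/(1-\sqrt\eta)\le\frac{27}{25}\psi(\eta)$. The first term of (7) is convex, so

$$
c_{P,Q}\le\tfrac{27}{25}\,\check c_{P,Q}\qquad\text{for all }P,Q>0.\tag{8}
$$

**With the lower bounds.** By Lemma 5, it suffices to consider a non-regular node and $\eta=(1-\vartheta)\eta^-+\vartheta\eta^+$ with $0\le\vartheta\le1$. Take pairs attaining $c(\eta^-)$ and $c(\eta^+)$, and let $(\bar u,\bar v)$ be their combination with the same weights. The cost (2) of $(\bar u,\bar v)$ is $\check c(\eta)$. Define

$$
1+u=\tfrac{27}{25}(1+\bar u),\qquad1+v=\tfrac{27}{25}(1+\bar v).
$$

Then $u>U$, $v>V$, and the cost of $(u,v)$ is at most $\frac{27}{25}\check c(\eta)$. It remains to show that $H(u,v)\ge\eta$.

Choose $P'=1/(u(1+u))$ and $Q'=1/(v(1+v))$. By (6) with $m=1$ and lower bounds zero, $(u,v)$ attains $c_{P',Q'}(H(u,v))$. Using (8),

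$$
\begin{aligned}
c_{P',Q'}(H(u,v))&=\tfrac{27}{25}\big(P'(1+\bar u)+Q'(1+\bar v)\big)\\
&\ge\tfrac{27}{25}\big((1-\vartheta)c_{P',Q'}(\eta^-)+\vartheta c_{P',Q'}(\eta^+)\big)\ge c_{P',Q'}(\eta).
\end{aligned}
$$

Since (7) is strictly increasing, $H(u,v)\ge\eta$.

**Equality.** For the stated parameters, $U=V=\omega=0$ and $P=Q$. Then $c=2P/(1-\sqrt\eta)$ and $\check c=2P\psi$. At $\eta=1/36$ their ratio is $(6/5)/(10/9)=27/25$. ∎

## Appendix C: Finite Precision in Theorem 1

By Lemma 5, $\check c_i(\eta)\le t$ if and only if some convex combination of two pairs in $[U,\infty)\times[V,\infty)$ has average capacity at least $\eta$ and average cost at most $t$. This is a formula of fixed size over the reals. Quantifier elimination and bisection therefore evaluate $\check c_i$ to any precision in polynomial time.

Taking $u=v=\max\{U,V,2/(1-\eta)\}$ shows that $c_i(\eta)\le C_0/(1-\eta)$, where $C_0$ has polynomial bit length. By convexity, $\check c_i$ is $4C_0/\sigma^2$-Lipschitz on $[0,1-\sigma]$ for every $\sigma\in(0,1)$.

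Let $L=1+\|\tau^0\|_1+\sum_kb_k$ and $\sigma=\delta/(4n^2L)$. Let $e(\tau,\eta)$ be the maximum of $0$, of $-\lambda_{\min}(W(\tau,\eta))$, and of the budget excesses. On the box $[0,L]^{n\times n}\times[0,1]^n$, consider

$$
\Phi(\tau,\eta)=\sum_i\check c_i\big((1-\sigma)\eta_i\big)+\Lambda\,e(\tau,\eta).
$$

This function is convex and Lipschitz. For a feasible instance, its minimum is at most $\min\{\mathrm{OPT},nC_0/\sigma\}$. If $\Lambda$ has polynomial bit length, the ellipsoid method [17, Ch. 4] finds in polynomial time a rational point within $\delta/8$ of the minimum value. At that point, $e\le\bar e:=(nC_0/\sigma+1)/\Lambda$.

Put $t=3\bar e/\min_iN_i$ and

$$
\tau'=(1-\sigma)(\tau+tI),\qquad\eta'=(1-\sigma)(\eta+2ts/\bar h).
$$

Before the scaling by $1-\sigma$, this change adds to (3) the quantity

$$
t\sum_iN_i(2x_i^2-2x_iy_i+y_i^2)\ge\bar e\,(\|x\|^2+\|y\|^2).
$$

Hence $W(\tau',\eta')\succeq0$. A sufficiently large $\Lambda$ of polynomial bit length also ensures that $\eta'_i\le1-\sigma/2$, that no budget is exceeded by more than $\delta$, and that $\sum_i\check c_i(\eta'_i)\le\mathrm{OPT}+\delta/4$.

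Finally, bisect on $m$ in (6) and round upward. This gives rational $(u_i,v_i)$ with capacity at least $\eta_i'$ and cost at most $c_i(\eta'_i)+\delta/(2n)$. Inverting (1) gives $q$ with $F(q)\le\gamma\,\mathrm{OPT}+\delta$. ∎

## Appendix D: Proof of Theorem 2

Let $c,\ell,\mu,\eta^\pm$ be as in Lemma 5 for the prices $(1,\zeta)$. A node with prices $w_j(1,\zeta)$ has cost function $w_jc$. We take $s=\mathbf 1$ and measure travel in units of $\bar h$, so that $\bar h=1$ in (3).

Let $\mathcal T$ be a family of triples as in Lemma 2. We may assume $p\le|\mathcal T|\le Bp$. Let $\theta\in(0,1)$ be a small rational constant, to be chosen last. Pick rationals $0<g^-<g^+<1$ with

$$
|g^\pm-\eta^\pm|\le\frac{\eta^+-\eta^-}{100B},\qquad(c-\ell)(g^\pm)\le\theta^2,
$$

and put $\Delta=g^+-g^-$. The constants in $O(\cdot)$ below depend only on $c$ and $B$.

**Construction.** There is one node for each triple $i\in\mathcal T$. There is also one *host* node for each element $e$, and one host $i'$ for each triple $i$. Set $D_e=\Delta/2$ and $D_{i'}=3g^-/2$.

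- A triple $i$ has $N_i=1$ and $x_i=3/2$. Its travel rates are $\tau^0_{il}=D_l$ for $l\in i\cup\{i'\}$.
- A host $l$ has $N_l=2D_l/g^+$, $x_l=1/2$, and $\tau^0_{ll}=g^+/2$.

All other entries of $\tau^0$ are zero. The price weights are $w_j=N_jx_j^2$, and the budget is $b=\frac32\Delta(|\mathcal T|-p)$. With $D=\sum_lD_l$, the total initial travel of the triples is $b+D$.

**A cost identity.** Let $\xi=(x,\mathbf 1)$ and $t_j=\sum_l\tau_{jl}$. The entries of $W\xi$ are

$$
N_j(\eta_jx_j-t_j)\ \text{ for each origin }j,\qquad\sum_jN_j\tau_{jl}(1-x_j)\ \text{ for each location }l.\tag{9}
$$

Also, $\xi^TW\xi=\sum_jw_j\eta_j-2\sum_{i\in\mathcal T}t_i$. Define

$$
Z=2\sum_{i\in\mathcal T}\sum_l[\tau_{il}-\tau^0_{il}]_++\sum_{j\text{ host}}\sum_l|\tau_{jl}-\tau^0_{jl}|.
$$

Then $\|\tau-\tau^0\|_1=b+D-\sum_{i\in\mathcal T}t_i+Z$. With $C^*=\ell(0)\sum_jw_j+2\mu D=O(p)$, we obtain, for every $(\tau,\eta)$,

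$$
\sum_jw_jc(\eta_j)=C^*+\sum_jw_j(c-\ell)(\eta_j)+\mu\,\xi^TW\xi+2\mu Z+2\mu\big(b-\|\tau-\tau^0\|_1\big).\tag{10}
$$

**A perfect matching gives a cheap policy.** Given $p$ disjoint triples, cancel the travel from every other triple to its three elements. This uses exactly the budget, and $Z=0$. Set $\eta_j=g^+$ on the hosts and the matched triples, and $\eta_j=g^-$ on the rest.

By (9), $W\xi=0$. Since $\xi>0$ and the off-diagonal entries of $W$ are nonpositive,

$$
z^TWz=\sum_{j<k}(-W_{jk})\,\xi_j\xi_k\Big(\frac{z_j}{\xi_j}-\frac{z_k}{\xi_k}\Big)^2\ge0\qquad\text{for all }z.
$$

The policy is therefore feasible, and (10) gives $\mathrm{OPT}\le C^*+O(\theta^2p)$.

**A cheap policy gives a large matching.** Suppose that $\tau\ge0$ and $W(\tau,\eta)\succeq0$, that the budget is exceeded by at most $\theta p$, and that the cost is at most $C^*+\theta p$. By (10), the three nonnegative quantities $\sum_jw_j(c-\ell)(\eta_j)$, $\xi^TW\xi$, and $Z$ are all $O(\theta p)$.

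Let $\sigma$ be the vector of signs of $W\xi$. We have $N_j=O(1)$ and $\|\tau\|_1=O(p)$, so $\sigma^TW\sigma=O(p)$. The Cauchy–Schwarz inequality for $W$ gives

$$
\|W\xi\|_1=\sigma^TW\xi\le\sqrt{(\sigma^TW\sigma)(\xi^TW\xi)}=O(\sqrt\theta\,p).
$$

Form $\hat\tau$ by resetting the host rows to those of $\tau^0$ and replacing each triple entry by $\min\{\tau_{il},\tau^0_{il}\}$. Since $\|\hat\tau-\tau\|_1\le Z$, we still have $\|W(\hat\tau,\eta)\xi\|_1=O(\sqrt\theta\,p)$.

Put $f_{ie}=\hat\tau_{ie}/D_e\in[0,1]$ for $e\in i$. Using (9) at the origins $i$ and at the locations $i'$ and $e$ yields

$$
\sum_{i\in\mathcal T}\Big|\frac{3(\eta_i-g^-)}{\Delta}-\sum_{e\in i}f_{ie}\Big|+\sum_e\Big|1-\sum_{i\ni e}f_{ie}\Big|=O(\sqrt\theta\,p).\tag{11}
$$

At distance more than $(\eta^+-\eta^-)/(100B)$ from both $\eta^-$ and $\eta^+$, the function $c-\ell$ is bounded below by a positive constant. So for all but $O(\theta p)$ triples, $3(\eta_i-g^-)/\Delta$ is within $1/(8B)$ of $0$ or $3$.

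Call a triple *light* or *heavy* if $\sum_{e\in i}f_{ie}$ is within $1/(4B)$ of $0$ or $3$, respectively. Call an element *good* if $|1-\sum_{i\ni e}f_{ie}|<1/2$ and every triple containing it is light or heavy. By (11), all but $O(\sqrt\theta\,p)$ elements are good.

A good element lies in exactly one heavy triple. Indeed, with none its sum would be at most $1/4$, and with two it would be at least $3/2$. The heavy triples made of good elements are therefore disjoint, and they cover all but $O(\sqrt\theta\,p)$ elements.

**Conclusion.** Fix $\theta$ so small that this family has more than $(1-\nu_0)p$ triples, and that a perfect matching gives $\mathrm{OPT}\le C^*+\theta p/4$.

Run an $R$-approximation algorithm with $\delta=\theta/4$, where the constant $R>1$ is close enough to $1$. If there is a perfect matching, it returns a policy of cost at most $C^*+3\theta p/4$. In the other case of Lemma 2, every policy that meets the decay constraint and is within the budget tolerance costs more than $C^*+\theta p$. The output can be checked in polynomial time by Lemma 4, so the two cases are distinguished.

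To make $\tau^0$ positive, add $\theta/(8n^2)$ to each entry and add $\theta/8$ to $b$. Previously feasible policies remain feasible. Any output exceeds the original budget by at most $\theta/2\le\theta p$, so the argument is unchanged. ∎

## Appendix E: Proof of Theorem 3

There is nothing to prove if $\gamma=1$. Otherwise, keep the notation $c,\eta^\pm$ and the units of Appendix D. Let $c/\check c$ be maximal at

$$
\eta^*=\eta^-+\vartheta(\eta^+-\eta^-),\qquad0<\vartheta<1.
$$

Choose integers $1\le j<k$ and $J\ge2$, and rationals $0\le g^-<g^+<1$. Put

$$
\Delta=g^+-g^-,\qquad\bar r=\Delta\Big(1-\frac{j(J-1)}{kJ}\Big).
$$

Given a hypergraph from Lemma 3 with weights $w_i$, create one node for each vertex. Set $N=s=\mathbf 1$ and $\tau^0=g^+I$, and give node $i$ the prices $w_i(1,\zeta)$. Each hyperedge is a region with budget $Jk\bar r$. The set of all nodes is a further region, with budget $n\Delta$.

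**A balanced coloring gives a cheap policy.** Keep $\tau_{ii}=g^+$ on the $j$ lightest color classes, and lower it to $g^-$ on the others. Each hyperedge has at most $Jk-j(J-1)$ lowered vertices, so all budgets hold. With $\eta_i=\tau_{ii}$, the form (3) equals $\sum_i\tau_{ii}(x_i-y_i)^2\ge0$. The chosen classes have total weight at most $j/k$, so

$$
\mathrm{OPT}\le(1-j/k)\,c(g^-)+(j/k)\,c(g^+).\tag{12}
$$

**In the other case, every policy is expensive.** Consider a policy that meets the decay constraint and exceeds no budget by more than $\delta$. Put $r_l=\sum_i|\tau_{il}-\tau^0_{il}|$. Evaluating (3) with both $x$ and $y$ equal to the $l$th unit vector gives

$$
\eta_l\ge\tau_{ll}-\sum_{i\ne l}\tau_{il}\ge g^+-r_l .
$$

The set $\{l:r_l>\bar r+\delta\}$ contains no hyperedge, because that hyperedge's budget would be exceeded by more than $\delta$. Its weight is therefore less than $\nu$. For $\delta<g^+-\bar r$, it follows that

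$$
F(q)\ge(1-\nu)\,c(g^+-\bar r-\delta).\tag{13}
$$

Now let $j/k\to\vartheta$, $J\to\infty$, $g^\pm\to\eta^\pm$, and $\nu,\delta\to0$. The right side of (12) tends to $\check c(\eta^*)$, and that of (13) tends to $c(\eta^*)=\gamma\,\check c(\eta^*)$. For any $R<\gamma$, some fixed choice of these constants therefore lets an $R$-approximation algorithm distinguish the two cases of Lemma 3. ∎

## References

[1] M. Talaei, A. I. Rikos, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network-based epidemic control through optimal travel and quarantine management," arXiv:2407.19133, 2024.

[2] J. R. Birge, O. Candogan, and Y. Feng, "Controlling epidemic spread: Reducing economic losses with targeted closures," *Management Science*, vol. 68, 2022.

[3] J. E. Cohen, "Convexity of the dominant eigenvalue of an essentially nonnegative matrix," *Proc. Amer. Math. Soc.*, vol. 81, 1981.

[4] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

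[5] K. D. Smith and F. Bullo, "Convex optimization of the basic reproduction number," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] J. I. Caiza, J. Qin, and P. E. Paré, "Local reproduction numbers for analysis and optimal mitigation of epidemic processes," arXiv:2610.09066, 2026.

[7] V. M. Preciado and M. Zargham, "Traffic optimization to control epidemic outbreaks in metapopulation models," arXiv:1308.3793, 2013.

[8] Q. Ma, Y.-Y. Liu, and A. Olshevsky, "Optimal lockdown for pandemic control," arXiv:2010.12923, 2020.

[9] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

[10] M. Coraggio, S. Xie, F. De Lellis, G. Russo, and M. di Bernardo, "Intermittent non-pharmaceutical strategies to mitigate the COVID-19 epidemic in a network model of Italy via constrained optimization," arXiv:2103.16502, 2021.

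[11] P. Van Mieghem et al., "Decreasing the spectral radius of a graph by link removals," *Phys. Rev. E*, vol. 84, 2011.

[12] J. E. Falk and R. M. Soland, "An algorithm for separable nonconvex programming problems," *Management Science*, vol. 15, 1969.

[13] S. Sahni, "Computationally related problems," *SIAM J. Comput.*, vol. 3, 1974.

[14] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

[15] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, 2018; ECCC TR14-043.

[16] P. van den Driessche and J. Watmough, "Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission," *Math. Biosci.*, vol. 180, 2002.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
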